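\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cost}{\mathrm{cost}}

\title{Optimal Algorithms for Rent-or-Buy Covering\\ with Iterated Soft Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine what soft predictions are worth in online fractional covering, the many-item form of Ski Rental. A black-box predictor observes side information and reports exact conditional probabilities. An algorithm that sees these reports is compared with the best online algorithm that sees the side information itself. Predictions of rank $1$ are probabilities of events about the requests, and predictions of rank $k+1$ are probabilities of events about predictions of rank $k$. When each request can be met by at most $d$ items, we prove that the optimal ratio at rank $k$ is $\Theta(1+\frac{\ln d}{k+1})$ for all $k$ and $d$, and is $(1+o(1))\frac{\ln d}{k+1}$ when $k=o(\log d)$. Thus the entire posterior law of the future requests, refreshed every day, improves the worst-case ratio by a factor that tends to exactly two. For a constant ratio, $\Theta(\log d)$ ranks are necessary and sufficient. Our algorithm does not need to know the distribution and tolerates prediction errors.
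\end{abstract}

\section{Introduction}

Online algorithms that use machine learning rest on a division of labor. A learned model looks at side information, such as weather reports or traffic logs, and makes a prediction about the future input. An online algorithm treats the model as a black box and turns the prediction into decisions. Something may be lost at this interface. A hard prediction discards the model's uncertainty, so it is natural to pass on a \emph{soft} prediction, that is, a probability.

In the \emph{Ski Rental Problem}, where a skier chooses between renting for $\$1$ a day and buying for $\$B$, a natural soft prediction is the probability that the season outlasts $B$ days. One can go further and ask for the probability of every event about the future input, updated every day. This is all that a predictor of the input could hope to get right. Is it enough to act nearly as well as someone who sees the side information?

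We answer this question for rent-or-buy problems with many items, and the answer is no. A good decision depends on what will happen, and also on what will \emph{become known} before it happens. Predictions of future predictions supply some of the missing knowledge, and we find how much each further layer of them supplies.

\subsection{Prior Work \& Our Contribution}

Purohit, Svitkina and Kumar [1] studied Ski Rental with a hard prediction. Kodialam [2], whose paper is our starting point, replaced it by the probability of at most $B$ ski days and derived randomized strategies that use this probability. Later work treats calibrated predictors [3] and predictions of a whole distribution [4,5].

Without predictions, fractional set cover with $d$ sets per element has competitive ratio $\Theta(\log d)$ [6,7]. Predicted primal solutions were studied in [8], and predicted offline dual solutions, for laminar instances, in [9]. Kesselheim, Molinaro, Patton and Singla [10] recover the ratio $O(\log d)$ by following the posterior mean of the offline optimum, which is a soft prediction. Against the best \emph{online} algorithm one may hope for much more. For paging, Lund, Phillips and Reingold [11] obtain a constant ratio from the probabilities that one page is requested before another; see also [12].

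Iterated predictions were introduced in probability theory by Aldous [13] and by Hoover and Keisler [14], from whom we take the word \emph{rank}. It is known from this work that no fixed rank captures all the information in a filtration. Nested conditional expectations have been used to approximate optimal stopping [15] and stochastic packing [16]. Those results analyze particular schemes. We know of no earlier tight bound, valid for all algorithms, on the competitive ratio attainable at a given rank.

We show that the optimal ratio at rank $k$ is asymptotically $\ln d/(k+1)$ (Theorem 1). Section 2.1 proves the upper bound for an explicit algorithm. Section 2.2 proves the matching lower bound for every algorithm, even one that knows the distribution and has unlimited computing power. Section 2.3 treats erroneous predictions. In Section 3 we show, among other things, that no fixed rank gives a constant ratio for metrical task systems either.

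\subsection{The Rent-or-Buy Covering Problem}

There are $m$ items, and item $i$ has price $B_i>0$. On each day $t=1,\dots,T$ a request $(S_t,n_t,r_t)$ arrives. The skier needs $n_t$ of the items in the set $S_t$, where $n_t\in\{0,\dots,|S_t|\}$, and must rent any shortfall at rate $r_t\in[0,\infty]$. After seeing the request the skier chooses holdings $x_t\in[0,1]^m$ with $x_t\ge x_{t-1}$, starting from $x_0=0$. We write $u_t=x_t-x_{t-1}$ for the day's purchases and $x_t(S)=\sum_{i\in S}x_{i,t}$. With the convention $\infty\cdot0=0$, the cost is
\begin{equation}
\cost(x)=\sum_{i,t}B_iu_{i,t}+\sum_t r_t\,\bigl(n_t-x_t(S_t)\bigr)^+ .
\end{equation}
An instance has \emph{width} at most $d$ if $|S_t|-n_t+1\le d$ on every day.

Ski Rental is the case $m=d=1$, with $x_t$ the probability of having bought. Fractional set cover is the case $n_t=1$, $r_t=\infty$, and there $d$ bounds the number of sets containing an element. Our upper bound holds for the general problem. Our lower bound uses only set cover, with a benchmark that buys whole items, so it also applies to randomized algorithms for integral set cover.

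\subsection{The Competitive Ratio}

An instance consists of prices, a finite probability space, a filtration $\F_1\subseteq\dots\subseteq\F_T$, and random requests adapted to it. The $\sigma$-field $\F_t$ describes everything that the predictor has seen by day $t$, including side information. Correlations are arbitrary. Our benchmark is
$$V=\min\{\E\,\cost(x): x \text{ is adapted to } \F\},$$
the expected cost of the best online strategy that sees what the predictor sees.

The offline optimum would be the wrong benchmark for our question. The side information may be worthless, and then no prediction helps. In [2] this happens when the predicted probability is $\frac{e-2}{e-1}$. Comparing with $V$ isolates the loss caused by the interface.

\subsection{The Rank of a Soft Prediction}

Let $\G^0_t$ be generated by the requests of days $1,\dots,t$. For $j\ge0$ define
\begin{equation}
\G^{j+1}_t=\sigma\Bigl(\Pr[A\mid\F_{t'}]\ :\ A\in\G^j_T,\ t'\le t\Bigr).
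\end{equation}
By induction $\G^j_t\subseteq\G^{j+1}_t\subseteq\F_t$. A strategy has \emph{rank $k$} if it is adapted to $\G^k$. Let $V_k$ be the least expected cost of such a strategy. Private coins do not lower $V_k$, since the cost is convex and we may average over them.

A strategy of rank $0$ uses no predictions. A strategy of rank $1$ is told, every day, the exact probability of every event about the request sequence. It can therefore use thresholded predictions, quantiles, posterior samples, and posterior means of offline primal or dual solutions. A strategy of rank $2$ can also ask questions such as ``how likely is it that next week you will give probability above $0.9$ to a long season?''

Let $\rho_k(d)$ be the supremum of $V_k/V$ over all instances of width at most $d$ with $V>0$. Clearly $\rho_k(d)\ge1$.

\begin{theorem}
There is an absolute constant $c$ such that for all $k\ge0$ and $d\ge2$, with $\ell=\frac{\ln d}{k+1}$,
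$$\Bigl(1-\frac{c}{(\ln d)^{1/4}}\Bigr)\,\ell\ \le\ \rho_k(d)\ \le\ \ell+\ln(\ell+3)+5 .$$
In particular $\rho_k(d)=\Theta(1+\ell)$ uniformly in $k$ and $d$, and $\rho_k(d)=(1+o(1))\,\ell$ as $\ell\to\infty$.
\end{theorem}

\section{Finding the Optimal Strategy with Iterated Predictions}

Our skier carries out $k+1$ imaginary runs of the classical primal-dual algorithm side by side, and holds their average. Run $0$ uses no predictions. Run $j+1$ asks how much more pressure to buy each item run $j$ is going to feel, and gives that item a corresponding head start. The point is that all the runs share a single budget of about $\ln d$ per item.

Fix the parameters
$$\epsilon=\frac1{\ell+3},\qquad \delta=\frac{\epsilon}{d},\qquad C=1+\ln\frac1\epsilon,\qquad L=\ln\Bigl(1+\frac1\delta\Bigr).$$
Note that $1\le L\le\ln d+C$. In each run, item $i$ has a \emph{score} $Y_i\in[0,L]$, initially $0$. The run holds the amount $x_i=\delta(e^{Y_i}-1)\in[0,1]$ of this item. Run $j$ has \emph{head starts} $g^j_{i,t}\le L$, defined below, and acts as follows on day $t$.

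\begin{enumerate}
\item For every $i$, replace $Y_i$ by $\max(Y_i,g^j_{i,t})$.
\item Start a clock $y$ at $0$. While $y<r_t$ and $x(S_t)<n_t$, advance the clock, and raise $Y_i$ at rate $1/B_i$ for every $i\in S_t$ with $x_i<1$.
\end{enumerate}

Step 2 ends in finite time. It leaves no shortfall if $r_t=\infty$, so every run has finite cost. Let $\Delta^j_{i,t}$ be the increase of $Y_i$ during Step 2 of day $t$ in run $j$, and put
\begin{equation}
\Lambda^j_{i,t}=\sum_{t'\ge t}\Delta^j_{i,t'},\qquad \lambda^j_{i,t}=\E[\Lambda^j_{i,t}\mid\F_t].
\end{equation}
The numbers $\lambda^j_{i,t}$ with $j<k$ are the only predictions that the skier asks for. The head starts are
\begin{equation}\label{eq:head}
g^0_{i,t}=0,\qquad g^{j+1}_{i,t}=g^j_{i,t}+\lambda^j_{i,t}-C .
\end{equation}

Let $Y^j_i$ be the final score of item $i$ in run $j$. After Step 1 of day $t$ the score is at least $g^j_{i,t}$, and it later grows by at least $\Lambda^j_{i,t}$. Hence $g^j_{i,t}+\Lambda^j_{i,t}\le Y^j_i$, and so
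\begin{equation}\label{eq:key}
g^j_{i,t}+\lambda^j_{i,t}\ \le\ \E[Y^j_i\mid\F_t]\ \le\ L .
\end{equation}
In particular $g^{j+1}_{i,t}\le L$, so all the runs are well defined.

If $g^j$ is adapted to $\G^j$, then so is run $j$. Then $\Lambda^j_{i,t}$ is $\G^j_T$-measurable, and $\lambda^j$ and $g^{j+1}$ are adapted to $\G^{j+1}$. Thus, writing $x^j$ for the holdings of run $j$, the skier's strategy
$$\bar x=\frac1{k+1}\sum_{j=0}^k x^j$$
has rank $k$. It uses the distribution only through the predictions.

\subsection{Analysis of the Head Starts}

Let $q_t=|S_t|-n_t\le d-1$, and let $y^j_t$ be the final clock value on day $t$ of run $j$. The dual value of the run is $D^j=\sum_tD^j_t$, where
$$D^j_t=\sum_{i\in S_t}B_i\Delta^j_{i,t}-q_t\,y^j_t .$$
Lemma 1 and inequality \eqref{eq:weak} below are the standard primal-dual calculations [7,17].

\begin{lemma}
In run $j$, the purchases made in Step 2 and the rent together cost at most $(1+\epsilon)D^j$.
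\end{lemma}

\begin{proof}
Fix a day $t$. At clock value $y$ let $A=\{i\in S_t:x_i<1\}$, so that $D^j_t=\int(|A|-q_t)\,dy$. While the clock runs, the shortfall
$$\phi=n_t-x(S_t)=\sum_{i\in A}(1-x_i)-q_t$$
is positive. Hence $|A|\ge q_t+1$, which gives $|A|\le(q_t+1)(|A|-q_t)\le d\,(|A|-q_t)$.

Rent is paid only if the clock reaches $r_t$. Since $\phi$ is nonincreasing, the rent is at most $\int\phi\,dy$. Money is spent on purchases at rate $\sum_{i\in A}(x_i+\delta)$. The sum of the two rates is
$$|A|-q_t+\delta|A|\le(1+\epsilon)(|A|-q_t).$$
Integrate over $y$ and sum over $t$.
\end{proof}

\begin{lemma}
$\sum_{j=0}^k\E D^j\le(k+1)(\ell+C)\,V$.
\end{lemma}

\begin{proof}
Let $x^*$ be an optimal $\F$-adapted strategy, with purchases $u^*$ and total rent $R^*$. Since $B_i\Delta^j_{i,t}\le y^j_t\le r_t$,
$$D^j_t-\sum_{i\in S_t}B_i\Delta^j_{i,t}x^*_{i,t}\ \le\ y^j_t\Bigl(\sum_{i\in S_t}(1-x^*_{i,t})-q_t\Bigr)\ \le\ r_t\bigl(n_t-x^*_t(S_t)\bigr)^+ .$$
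Summing over $t$ and using $x^*_t=\sum_{t'\le t}u^*_{t'}$, we get
\begin{equation}\label{eq:weak}
D^j\le\sum_{i,t}B_iu^*_{i,t}\Lambda^j_{i,t}+R^* .
\end{equation}
As $u^*_{i,t}$ is $\F_t$-measurable, we may replace $\Lambda^j_{i,t}$ by $\lambda^j_{i,t}$ when taking expectations. By \eqref{eq:head} and \eqref{eq:key},
\begin{equation}\label{eq:budget}
\sum_{j=0}^k\lambda^j_{i,t}=g^k_{i,t}+kC+\lambda^k_{i,t}\le L+kC\le(k+1)(\ell+C).
\end{equation}
Now sum \eqref{eq:weak} over $j$. The rent $R^*$ is counted $k+1\le(k+1)(\ell+C)$ times.
\end{proof}

It remains to pay for the head starts. Purchases cannot be undone, so we pay for the largest value that a prediction ever takes. As in [10], we control this with Doob's maximal inequality.

\begin{lemma}
The expected cost of the purchases made in Step 1 of run $j+1$ is at most $\epsilon\,\E\,\cost(x^j)$.
\end{lemma}

\begin{proof}
Fix $i$, and write $Y=Y^j_i\ge0$ and $M=\max_t\E[Y\mid\F_t]$. By \eqref{eq:head} and \eqref{eq:key}, $g^{j+1}_{i,t}\le M-C$ for all $t$. So the total amount of item $i$ bought in Step 1 of run $j+1$ is at most $\delta(e^{M-C}-1)^+$.

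For each $v$, the process $(\E[Y\mid\F_t]-v+1)^+$ is a nonnegative submartingale. Doob's inequality and Jensen's inequality give $\Pr[M\ge v]\le\E(Y-v+1)^+$. Since $C\ge1$,
\begin{align*}
\E(e^{M-C}-1)^+&=\int_C^\infty e^{v-C}\Pr[M\ge v]\,dv\ \le\ \E\int_1^{\infty}e^{v-C}(Y-v+1)^+\,dv\\
&=e^{1-C}\,\E(e^Y-1-Y)\ \le\ \epsilon\,\E(e^Y-1).
\end{align*}
Multiply by $B_i\delta$ and sum over $i$, recalling that $\delta(e^Y-1)=x^j_{i,T}$.
\end{proof}

Run $0$ buys nothing in Step 1. With $K=\sum_{j=0}^k\E\,\cost(x^j)$, the three lemmas give
$$K\le\epsilon K+(1+\epsilon)(k+1)(\ell+C)V.$$
By convexity $\E\,\cost(\bar x)\le K/(k+1)$. Therefore
\begin{equation}\label{eq:upper}
\frac{\E\,\cost(\bar x)}{V}\le\frac{1+\epsilon}{1-\epsilon}(\ell+C)=\Bigl(1+\frac2{\ell+2}\Bigr)\bigl(\ell+1+\ln(\ell+3)\bigr)\le\ell+\ln(\ell+3)+5,
\end{equation}
where the last step uses $\ln(\ell+3)\le\ell+2$. This proves the upper bound of Theorem 1. The proof also covers $d=1$.

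\subsection{The Adversary's Strategy}

We start from the elimination game behind the usual logarithmic lower bound. In each of $N$ steps, a $1/p$ fraction of the items is knocked out. A skier with a \emph{hint} about the knockouts buys one item, while a skier without it buys about $N/p$. The game needs only about $e^{N/p}$ items.

The adversary nests $k+1$ such games on different time scales. Each game is played in many copies, distinguished by \emph{labels}, and a hint is given for one label only. Which label receives the hint is decided by the knockouts of the game one level up. The knockouts of level $0$ affect the requests. Those of level $j+1$ affect only what will be known about level $j$. Each rank of prediction can therefore uncover at most one more level of hints, and at rank $k$ the top hint is still hidden.

\paragraph{Tables, labels and codewords.}
Fix integers $p,N\ge2$, write $[p]=\{1,\dots,p\}$, and put $b=\lceil2p\ln N\rceil$. A \emph{table} is a map $[p]\to[p]$. A \emph{label} is a sequence of at most $b$ tables, possibly empty. The set $\Sigma$ of labels has $|\Sigma|\le2p^{pb}$. A \emph{hash} is a map $\Sigma\to[p]$.

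Fix a set $Z\subseteq[p]^N$ with $|Z|\le Np\,e^{N/(p-1)}$ such that, for every $w\in[p]^N$, some $z\in Z$ differs from $w$ in all $N$ positions. Such a set exists. A uniform $z$ works for a given $w$ with probability $(1-1/p)^N\ge e^{-N/(p-1)}$. So $\lfloor Ne^{N/(p-1)}\ln p\rfloor+1$ independent draws all fail for $w$ with probability less than $p^{-N}$, and a union bound applies.

\paragraph{Time and randomness.}
Time consists of $N^{k+1}$ \emph{epochs}, each a fixed interval of days. For $j=0,\dots,k$, the epochs are cut into $N^{k-j}$ consecutive \emph{blocks of level $j$}. Each of these is cut into $N$ \emph{steps} of $N^j$ epochs. Thus a step of level $j+1$ is a block of level $j$.

For every block $\beta$ and step $\tau\in[N]$, draw a uniform hash $h_{\beta,\tau}$ and a uniform table $a_{\beta,\tau}$, all independently. There is no other randomness. Let $I_\tau=\{\max(1,\tau-b+1),\dots,\tau\}$. The \emph{window} of $\beta$ at step $\tau$ is the label
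$$W_{\beta,\tau}=(a_{\beta,\nu})_{\nu\in I_\tau}.$$
If $\beta$ is step $\tau$ of the block $\beta'$ one level up, its \emph{true label} is $s_\beta=W_{\beta',\tau}$. The true label of the single block of level $k$ is the empty sequence. The \emph{hint} of $\beta$ is the word $w_\beta\in[p]^N$ given by
$$w_{\beta,\tau}=a_{\beta,\tau}\bigl(h_{\beta,\tau}(s_\beta)\bigr).$$
The filtration $\F$ reveals $w_\beta$ on the first day of $\beta$, and reveals $(h_{\beta,\tau},a_{\beta,\tau})$ on the first day of step $\tau$ of $\beta$.

\paragraph{Items and requests.}
For every block $\beta$ of level $j$, label $s\in\Sigma$ and word $z\in Z$, there is an item $(\beta,s,z)$ of price $N^j$. At step $\tau$ of $\beta$, this item \emph{fits} a sequence of tables $U=(U_\nu)_{\nu\in I_\tau}$ if
$$z_\nu\ne U_\nu\bigl(h_{\beta,\nu}(s)\bigr)\qquad\text{for all }\nu\in I_\tau .$$

Consider an epoch. Let $\beta_j$, $\tau_j$ and $W^j$ be the current block, step and window of level $j$. The epoch has one day for each tuple $(U^1,\dots,U^k)$ in which $U^j$ is a sequence of tables indexed by $I_{\tau_j}$. The tuples come in a fixed order, and for $k=0$ there is one day. Put $U^0=W^0$. The request of that day has $n_t=1$, $r_t=\infty$ and
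\begin{equation}\label{eq:request}
S_t=\bigcup_{j=0}^k\Bigl\{(\beta_j,s,z)\ :\ (\beta_j,s,z)\text{ fits }U^j,\text{ and either } j=k \text{ or } s\ne U^{j+1}\Bigr\}.
\end{equation}
The request with $U^j=W^j$ for all $j$ is called the \emph{critical request} of the epoch. The sequence of requests up to day $t$ depends only on the hashes and the level-$0$ tables revealed by that day.

\begin{lemma}
$V\le(k+1)N^k$. In particular every $S_t$ is nonempty.
\end{lemma}

\begin{proof}
On the first day of each block $\beta$, both $s_\beta$ and $w_\beta$ are known. Buy an item $(\beta,s_\beta,z)$ such that $z$ differs from $w_\beta$ in every position. This item fits the window of $\beta$ at every step. Each level costs $N^{k-j}N^j=N^k$.

Given a request, let $j$ be the largest index with $U^j=W^j$. It exists because $U^0=W^0$. The item bought for $\beta_j$ fits $U^j$. If $j<k$, its label is $W^{j+1}\ne U^{j+1}$. So it lies in $S_t$.
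\end{proof}

\paragraph{What the predictions reveal.}
For $0\le j\le k$, let $\cH^j_t$ be generated by the following data, as far as $\F$ has revealed them by day $t$:
\begin{center}
the hashes of all levels,\quad the tables of levels $\le j$,\quad the hints of levels $<j$.
\end{center}
Thus $\cH^k$ is $\F$ with the top hint withheld.

We use the following description of the conditional laws. On an atom of $\F_t$, the true label of every block that has begun is constant. The atom is therefore an intersection of conditions, each involving a single pair $(h,a)=(h_{\beta,\tau},a_{\beta,\tau})$:
\begin{itemize}
\item[(i)] if the step has begun, the pair is fixed;
\item[(ii)] if the block has begun but the step has not, then $a(h(s_\beta))=w_{\beta,\tau}$, where $s_\beta$ and $w_{\beta,\tau}$ are constants;
\item[(iii)] otherwise there is no condition.
\end{itemize}
Given $\F_t$, the pairs are thus independent, and each is uniform subject to its condition. In case (ii) the hash $h$ is still uniform, because every $h$ is compatible with exactly a $1/p$ fraction of the tables. Given $h$, the entries of $a$ other than $a(h(s_\beta))$ are uniform. The same description holds given $\cH^k_t$, except that condition (ii) is absent at level $k$.

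\begin{lemma}
$\G^j_t\subseteq\cH^j_t$ for all $t$ and all $0\le j\le k$.
\end{lemma}

\begin{proof}
The case $j=0$ was noted after \eqref{eq:request}. Assume the claim for some $j<k$. Let $\Xi$ be the list of all hashes, and all tables of levels at most $j$, over the whole horizon. A hint of level $j'<j$ is a function of hashes and of tables of levels $j'$ and $j'+1$. Hence $\G^j_T\subseteq\cH^j_T\subseteq\sigma(\Xi)$. It suffices to show that the law of $\Xi$ given $\F_t$ is $\cH^{j+1}_t$-measurable.

This law is a product over pairs. For a pair of level at most $j$, the factor is determined by its condition. That condition is specified by revealed hashes, revealed hints of levels at most $j$, and revealed tables of levels at most $j+1$. All of these belong to $\cH^{j+1}_t$. For a pair of level above $j$, only the hash is part of $\Xi$. That hash is either already revealed or conditionally uniform.
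\end{proof}

\paragraph{The cost of missing the top hint.}
A skier of rank $k$ may know all the lower hints. The critical request excludes exactly the items to which those hints apply.

\begin{lemma}
Every strategy adapted to $\cH^k$ has expected cost at least $N^{k+1}/(p+3)$.
\end{lemma}

\begin{proof}
Let $i=(\beta,s,z)$ be an item of level $j$. Let $Q_{i,t}$ be the number of epochs that end on day $t$ or later and whose critical request contains $i$. We claim that
\begin{equation}\label{eq:life}
\E[Q_{i,t}\mid\cH^k_t]\le(p+3)N^j=(p+3)B_i .
\end{equation}
If $t$ comes after $\beta$, then $Q_{i,t}=0$. If $t$ comes before $\beta$, then $Q_{i,t}$ equals its value on the first day of $\beta$, and we can use the tower property. So let $t$ lie in step $\tau$ of $\beta$, and condition on $\cH^k_t$. This fixes $s_\beta$. If $j<k$ and $s=s_\beta$, then $i$ lies in no critical request.

Otherwise, for $\nu>\tau$, say that $i$ is \emph{knocked out} at step $\nu$ if $z_\nu=a_{\beta,\nu}(h_{\beta,\nu}(s))$. These events are conditionally independent. For $j=k$ each has probability $1/p$. For $j<k$ we have $s\ne s_\beta$, so $h_{\beta,\nu}(s)\ne h_{\beta,\nu}(s_\beta)$ with probability $1-1/p$, and in that case the table entry is uniform. In both cases the probability of a knockout is at least
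$$\mu=\frac{p-1}{p^2}\ge\frac1{2p}.$$
To fit the window at step $\tau+v$, the item must escape $\min(v,b)$ of these knockouts. Each step has $N^j$ epochs, so
$$\E[Q_{i,t}\mid\cH^k_t]\le N^j\sum_{v=0}^{N-1}(1-\mu)^{\min(v,b)}\le N^j\Bigl(\frac1\mu+Ne^{-\mu b}\Bigr).$$
Since $1/\mu\le p+2$ and $\mu b\ge\ln N$, this proves \eqref{eq:life}.

A strategy of finite expected cost holds at least one unit of the critical request at the end of every epoch. Summing over the epochs gives $N^{k+1}\le\sum_{i,t}u_{i,t}Q_{i,t}$. As $u_{i,t}$ is $\cH^k_t$-measurable, \eqref{eq:life} yields $N^{k+1}\le(p+3)\,\E\sum_{i,t}B_iu_{i,t}$.
\end{proof}

Lemmas 4, 5 and 6 show that on this instance
\begin{equation}\label{eq:lower}
\frac{V_k}{V}\ge\frac{N}{(p+3)(k+1)},\qquad |S_t|\le(k+1)|\Sigma||Z|\le2(k+1)\,p^{pb+1}Ne^{N/(p-1)} .
\end{equation}

\paragraph{Choosing the parameters.}
Let $X=\ln d$. We may assume $k+1\le X$, since otherwise $\ell<1\le\rho_k(d)$. By enlarging $c$ we may also assume that $X$ exceeds any given absolute constant. Take $p=\lfloor X^{1/4}\rfloor$ and $N=\lfloor(p-2)X\rfloor$. Then $N/(p-1)\le X-X^{3/4}$ and $pb\ln p=O(X^{1/2}\ln^2X)$. By \eqref{eq:lower},
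$$\ln|S_t|\le X-X^{3/4}+O(X^{1/2}\ln^2X)\le X,$$
so the width is at most $d$. Moreover
$$\frac{V_k}{V}\ge\frac{(p-2)X-1}{(p+3)(k+1)}=\bigl(1-O(X^{-1/4})\bigr)\,\ell .$$
This completes the proof of Theorem 1.

\subsection{Sensitivity to Prediction Errors}

Suppose that the predictor reports arbitrary $\F_t$-measurable numbers $\hat\lambda^j_{i,t}$. We continue to write $\lambda^j_{i,t}$ for the true conditional expectation of $\Lambda^j_{i,t}$ in run $j$ as it is actually carried out.

\begin{theorem}
For every $\eta\ge0$ and $\gamma\in(0,1]$ there is an algorithm with both of the following properties.
\begin{itemize}
\item[(a)] If $|\hat\lambda^j_{i,t}-\lambda^j_{i,t}|\le\eta$ for all $i$, $t$ and $j<k$, its expected cost is at most
$$(1+\gamma)\bigl(\ell+\ln(\ell+3)+5+4\eta\bigr)V.$$
\item[(b)] Whatever the predictions, its cost on every request sequence is $O(\gamma^{-1}\log(2d))$ times the offline optimum.
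\end{itemize}
\end{theorem}

Note that the error term does not grow with the number of ranks.

\begin{proof}
Replace the recursion in \eqref{eq:head} by
$$g^{j+1}_{i,t}=\min\bigl(L,\ g^j_{i,t}+\hat\lambda^j_{i,t}-\eta-C\bigr).$$
The runs are always well defined, and \eqref{eq:key} still holds. Under the hypothesis of (a), the second term of the minimum is below $L$, and
$$g^j_{i,t}+\lambda^j_{i,t}-C-2\eta\ \le\ g^{j+1}_{i,t}\ \le\ g^j_{i,t}+\lambda^j_{i,t}-C .$$
Lemma 1 is unaffected, and Lemma 3 needs only the right inequality. By the left inequality, the bound in \eqref{eq:budget} grows by at most $2k\eta$. Since $\frac{1+\epsilon}{1-\epsilon}\le2$, the bound in \eqref{eq:upper} grows by at most $4\eta$.

Inequality \eqref{eq:weak} holds outcome by outcome, and also when $x^*$ is the offline optimum. Together with Lemma 1 and $\Lambda^0_{i,t}\le L$, it shows that run $0$ always costs at most $(1+\epsilon)L=O(\log(2d))$ times the offline optimum.

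We combine $\bar x$ and $x^0$ by a standard switching argument. Let $P_t$ and $P'_t$ be their costs through day $t$. On day $t$ follow $\bar x$ if $\gamma P_t\le P'_t$, and follow $x^0$ otherwise. To follow a strategy means to raise our holdings to at least its holdings in every coordinate. Let $t_1$ and $t_2$ be the last days on which $\bar x$ and $x^0$ are followed, or $0$ if there is no such day. Our cost is at most
$$P_{t_1}+P'_{t_2}\le\min(P_T,P'_T/\gamma)+\min(\gamma P_T,P'_T)=(1+\gamma)\min(P_T,P'_T/\gamma).$$
This gives both claims.
\end{proof}

\section{Consequences}

\paragraph{A few probabilities do as well as all of them.}
The lower bound grants the skier every probability of rank $k$, but the algorithm needs only threshold probabilities like the one in [2]. Since $0\le\Lambda^j_{i,t}\le L$, the number
$$\hat\lambda^j_{i,t}=\sum_{v=1}^{\lfloor L\rfloor}\Pr[\Lambda^j_{i,t}\ge v\mid\F_t]$$
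is within $1$ of $\lambda^j_{i,t}$. The first part of the proof of Theorem 2, with $\eta=1$, then gives the ratio $\ell+\ln(\ell+3)+9$. This uses $O(\log(2d))$ probabilities per item, day and rank. In Ski Rental, $\Lambda^j_{i,t}\ge v$ is the event that run $j$ spends at least $vB$ more ski days without owning the skis outright. The training labels for rank $j+1$ can be computed by replaying run $j$ on past data.

\paragraph{The number of items and days.}
With the parameters chosen in Section 2.2, the adversary uses at most $2N^k|\Sigma||Z|\le2d(\ln d)^{2k}$ items. Given $m$, apply the construction with $d=\lfloor m/(2(\ln m)^{2k})\rfloor$. In the other direction, an instance with $m$ items has width at most $m+1$. We obtain the following.

\begin{corollary}
If $k=o(\log m/\log\log m)$, the optimal ratio at rank $k$ over instances with at most $m$ items is $(1+o(1))\frac{\ln m}{k+1}$.
\end{corollary}

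The number of days is at most $N^{k+1}|\Sigma|^k$, which is $d^{o(1)}$ for fixed $k$. So the failure of ordinary soft predictions does not depend on a long horizon.

\paragraph{Metrical task systems.}
It does not depend on purchases being permanent either. In a metrical service system, a special case of a metrical task system, a server must move into each requested subset of a metric space and pays the distance that it travels. Ranks are defined as in Section 1.4.

\begin{corollary}
For every $k$ and infinitely many $n$, there is a metrical service system with side information, on the $n$ leaves of a tree of depth $k+1$, with the following property. Every randomized strategy of rank $k$ pays $\Omega(\log n/(k+1)^2)$ times as much in expectation as the best online strategy that sees the side information.
\end{corollary}

\begin{proof}
Use the construction of Section 2.2 with $p=2$ and $N\ge10(k+1)$. The points are the tuples $((s_j,z_j))_{j=0}^k\in(\Sigma\times Z)^{k+1}$, so $\ln n=O((k+1)N)$. Two distinct points are at distance $N^j$, where $j$ is the highest coordinate in which they differ. In each epoch, request the set of points whose items $(\beta_j,s_j,z_j)$, $0\le j\le k$, together meet every set \eqref{eq:request} of that epoch. These requests are adapted to $\cH^0$, so the proof of Lemma 5 applies unchanged.

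The strategy of Lemma 4 moves the server a total distance of at most $(k+1)N^k$. Conversely, a server of rank $k$, with its coins fixed, yields an $\cH^k$-adapted covering strategy that buys the items named by its position. This strategy buys an item of level $j$ only when a block of level $j$ begins or coordinate $j$ changes. Since $\sum_{j'\le j}N^{j'}\le2N^j$, it pays at most $(k+1)N^k$ plus twice the distance travelled. By Lemma 6 the expected distance is at least
$$\tfrac12\bigl(N^{k+1}/5-(k+1)N^k\bigr)\ge N^{k+1}/20 .$$
The ratio is therefore at least $N/(20(k+1))=\Omega(\log n/(k+1)^2)$.
\end{proof}

For $k=1$ this shows that, in the presence of side information, a guarantee like the one for paging in [11] is already impossible for task systems on trees of depth two.

\section{Conclusions}

We have found the worst-case value of soft predictions in rent-or-buy covering, including the leading constant. The optimal ratio is about $\ln d$ without predictions, about $\frac12\ln d$ with perfect probabilities for all events about the input, and about $\frac1{k+1}\ln d$ with $k$ layers of predictions. Greater accuracy about the input cannot close the remaining gap. To bring it down to a constant, the predictor must also forecast its own forecasts, to depth $\Theta(\log d)$.

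Our upper bound concerns fractional holdings, and problems that need whole items incur the usual loss from online rounding. We leave open the optimal ratio at each rank for integral set cover and for general metrical task systems.

\section*{References}

\small

\noindent [1] Manish Purohit, Zoya Svitkina and Ravi Kumar (2018) Improving online algorithms via ML predictions. In {\it NeurIPS}.

\noindent [2] Rohan Kodialam (2019) Optimal algorithms for ski rental with soft machine-learned predictions. arXiv:1903.00092.

\noindent [3] Judy Hanwen Shen, Ellen Vitercik and Anders Wikum (2025) Algorithms with calibrated machine learning predictions. In {\it ICML}.

\noindent [4] Ilias Diakonikolas, Vasilis Kontonis, Christos Tzamos, Ali Vakilian and Nikos Zarifis (2021) Learning online algorithms with distributional advice. In {\it ICML}.

\noindent [5] Qiming Cui and Michael Dinitz (2026) Ski rental with distributional predictions of unknown quality. arXiv:2602.21104.

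\noindent [6] Noga Alon, Baruch Awerbuch, Yossi Azar, Niv Buchbinder and Joseph Naor (2009) The online set cover problem. {\it SIAM Journal on Computing} 39(2), pp. 361--370.

\noindent [7] Niv Buchbinder and Joseph Naor (2009) Online primal-dual algorithms for covering and packing. {\it Mathematics of Operations Research} 34(2), pp. 270--286.

\noindent [8] \'Etienne Bamas, Andreas Maggiori and Ola Svensson (2020) The primal-dual method for learning augmented algorithms. In {\it NeurIPS}.

\noindent [9] Christian Coester, Alexa Tudose and Alexander Turoczy (2026) Learning-augmented online minimization with dual predictions. In {\it ICML}. arXiv:2606.05380.

\noindent [10] Thomas Kesselheim, Marco Molinaro, Kalen Patton and Sahil Singla (2026) Online algorithms via minimax and posterior matching. arXiv:2608.01616.

\noindent [11] Carsten Lund, Steven Phillips and Nick Reingold (1999) Paging against a distribution and IP networking. {\it Journal of Computer and System Sciences} 58(1).

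\noindent [12] Chirag Pabbaraju and Ali Vakilian (2025) New and improved bounds for Markov paging. In {\it ICALP}.

\noindent [13] David Aldous (1981) Weak convergence and the general theory of processes. Unpublished monograph.

\noindent [14] Douglas N. Hoover and H. Jerome Keisler (1984) Adapted probability distributions. {\it Transactions of the American Mathematical Society} 286, pp. 159--201.

\noindent [15] Yilun Chen and David A. Goldberg (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

\noindent [16] Sabri Cetin, Yilun Chen and David A. Goldberg (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

\noindent [17] Nikhil Bansal, Niv Buchbinder and Joseph Naor (2012) A primal-dual randomized algorithm for weighted paging. {\it Journal of the ACM} 59(4).

\end{document}
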